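# Rate Limits for Minimum Sliced Distance Estimation in Models with Parameter-Dependent Supports

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how far reweighting can improve the $\sqrt T$ rate of the minimum sliced distance estimators of Fan and Park when the conditional density jumps at a parametric frontier. The weight may be any nonrandom finite nonnegative measure on levels and directions, and may depend on the sample size and the true parameter. We assume regular densities, covariates on a cube, and a conditional quantile function that is Lipschitz in the parameter and increases uniformly along one direction. In two-sided models, no sliced Wasserstein or sliced Cramér estimator is faster than $\sqrt T$. In one-sided models with observations in $\mathbb R^d$, no sliced Wasserstein estimator is faster than $\sqrt{T\log T}$ for a smooth strongly concave frontier, or than $T^{(d+3)/(2d+2)}$ for a strongly convex one. Under smoothness and identification conditions, a simulated sliced Wasserstein estimator attains the last rate and is asymptotically normal. The other two rates are attained in location examples.

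**Keywords:** Auction Model; Convex Frontier; Lower Bound; Parameter-Dependent Support; Sliced Wasserstein Distance.

**JEL Codes:** C13; C14; C57

## 1 Introduction

In auction and search models, the density of an outcome often jumps at a frontier that depends on the structural parameter. Likelihood methods locate the frontier at rate $T$ but have non-normal limits; see Hirano and Porter [2003] and Chernozhukov and Hong [2004]. Fan and Park [2021, 2024] obtain normal limits at rate $\sqrt T$ with the minimum sliced Wasserstein distance (MSWD) and minimum sliced Cramér distance (MSCD) estimators. Their criteria contain a free weight function. One might hope to recover most of the lost speed by moving the weight toward the informative slices as $T$ grows.

We show that the geometry of the frontier limits what can be recovered. Table 1 lists the bounds, which hold under Assumptions 2.1 and 2.2 for nonrandom nonnegative weights. There are $d-1\ge1$ covariates.

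**Table 1: Limits on the convergence rate**

| Model | Estimators | No faster than | Attained |
|---|---|---|---|
| Two-sided | MSWD and MSCD | $\sqrt T$ | in location models with finite variance |
| One-sided, smooth strongly concave frontier | MSWD | $\sqrt{T\log T}$ | in location models with $d=2$ |
| One-sided, strongly convex frontier | MSWD | $T^{(d+3)/(2d+2)}$ | under Assumption 4.1, with a normal limit |
| One-sided, convex frontier | MSWD with uniform directions | $\sqrt T$ | in location models with finite variance |

The last two rows show that, for a convex frontier, any gain in rate requires reweighting the directions as well as the quantile levels. For a strongly convex frontier the exponent returns to $1/2$ as $d$ grows, even if the parameter is a single intercept. In a procurement auction with uniform costs and one covariate, the best MSWD rate is exactly $T^{5/6}$.

The results connect three literatures. First, LaRiccia [1982, 1984] studies weights for univariate quantile distance estimators at the $\sqrt T$ scale. The limit theorems of Bernton et al. [2019], Nadjahi et al. [2019], and Fan and Park are also at that scale. We know of no earlier bound over all weights for sliced estimators in nonregular models.

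Second, the exponent $(d+3)/(2d+2)$ is known in nonparametric support estimation. It is minimax for the volume of an unknown convex body (Gayraud [1997], Baldin and Reiß [2016]); see also Reiß and Selk [2017]. Those lower bounds use infinite-dimensional classes of frontiers and do not apply to a parametric model. We find that an optimally weighted MSWD estimator has the nonparametric rate although the parametric form is known.

Third, the estimator that attains this rate is driven by an analogue of the mean width of a random polytope. For uniform samples, Bárány et al. [2010] find the order of the variance of the mean width, and Thäle et al. [2018] and Lachièze-Rey et al. [2019] prove its asymptotic normality. Those results concern the convex hull. Our lower bound has to cover every mixture of order statistics over all ranks and directions, as well as nonlinear parameters.

The lower bounds combine the monotone comparison argument of Topkis [1978] with Le Cam's two-point method, applied to an alternative outside the model. For the upper bound we borrow the deletion and dependency-graph techniques of Reitzner [2003, 2005] and the quadratic expansion of Andrews [1999].

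Section 2 sets up the model. Section 3 states the lower bounds, Section 4 shows that they are attained, and Section 5 notes what remains open. Proofs are in the appendices.

## 2 The Framework and Two Motivating Examples

### 2.1 The Model

Let $Z_t=(Y_t,X_t^\top)^\top$, $t=1,\dots,T$, be a random sample with $X_t\in\mathcal X=[0,1]^k$, $k\ge1$, and $d=k+1$. Write
$$Y_t=L(X_t,U_t,\theta)=g(X_t,\theta)+\epsilon_t .$$
Here $L(x,\cdot,\theta)$ is the conditional quantile function, $U_t\sim U(0,1)$ is independent of $X_t$, and $g$ is the frontier. The law of $X_t$ does not depend on $\theta$. Fix an interior point $\theta_0$ of $\Theta\subset\mathbb R^p$.

**Assumption 2.1.** *There are constants $0<\ell\le\bar\ell$, $\delta_0>0$ and a unit vector $v$ such that, for all $x,s$, all $\theta,\theta'\in\Theta$ and all $0<\delta\le\delta_0$,*
$$|L(x,s,\theta)-L(x,s,\theta')|\le\bar\ell\|\theta-\theta'\|,\qquad L(x,s,\theta_0+\delta v)-L(x,s,\theta_0)\ge\ell\delta .$$

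The second inequality holds whenever the model has an intercept.

**Assumption 2.2.** *$X_t$ has a density that is bounded and bounded away from zero on $\mathcal X$. At $\theta_0$, $\epsilon_t$ has a conditional density $f(e|x)$ whose square root is locally absolutely continuous in $e$ on $\mathbb R\setminus\{0\}$. For positive constants not depending on $x$,*
$$f\le\bar f,\qquad \int_{e\ne0}\big(\partial_e\sqrt{f(e|x)}\big)^2de\le J,\qquad f(e|x)\ge\underline f\ \text{ for } 0<e\le e_0 .$$
*The model is either one-sided, meaning $f=0$ for $e<0$, or two-sided, meaning $f\ge\underline f$ for $-e_0\le e<0$.*

**Example 2.1 (Procurement Auction).** There are $n\ge3$ bidders with independent costs, uniform on $[0,e^{\theta_1+\theta_2x}]$, where $x\in[0,1]$. A bidder with cost $c$ bids $c+(e^{\theta_1+\theta_2x}-c)/n$. The winning bid therefore has quantile function
$$L(x,s,\theta)=e^{\theta_1+\theta_2x}\Big[1-\frac{n-1}{n}(1-s)^{1/n}\Big].$$
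The frontier is $e^{\theta_1+\theta_2x}/n$. The error density is $(n/w)(1-e/w)^{n-1}$ on $[0,w]$, where $w=(n-1)g(x,\theta)$. For compact $\Theta$, both assumptions hold with $v=(1,0)^\top$.

**Example 2.2 (Two-Sided Uniform Model).** In Section 4.3 of Fan and Park [2021], $Y$ has density $1/(4\theta)$ on $[0,\theta]$ and $3/(4(1-\theta))$ on $(\theta,1]$. This model has no covariates, and we treat it separately.

### 2.2 Weighted Sliced Distance Estimators

For $u=(u_1,u_2^\top)^\top\in\mathbb S^{d-1}$, let $Q_T(\cdot;u)$ be the empirical quantile function (MSWD) or the empirical distribution function (MSCD) of $\{u^\top Z_t\}$. Its model counterpart $\widehat Q_T(\cdot;u,\theta)$ may take either of the forms used by Fan and Park:

- The *exact* form is computed from the average of the conditional laws of $Z_t$ given $X_t$.
- The *simulated* form is the average of the empirical functions of $K$ samples $\{(L(X_t,U_t^{(i)},\theta),X_t)\}_{t\le T}$. The independent uniform draws $U_t^{(i)}$ are held fixed as $\theta$ varies.

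A *weight* is a nonrandom finite nonnegative measure $W$ on pairs $(s,u)$. It may depend on $T$ and $\theta_0$. The estimator minimizes
$$M_T(\theta)=\int\big(Q_T(s;u)-\widehat Q_T(s;u,\theta)\big)^2\,W(ds,du).$$
We call $W$ *symmetric* if it is invariant under $(s,u)\mapsto(s,-u)$. Fan and Park use the symmetric weights $w(s)\,ds\,d\varsigma(u)$, with $\varsigma$ uniform on the sphere.

Since $W$ can be rescaled with $T$, a fixed optimization tolerance has no meaning, and we use exact minimizers. Let $\mathrm{err}_T(\theta)$ be the supremum of $\|\hat\theta-\theta\|$ over all minimizers $\hat\theta$, or $+\infty$ if there is none. Probabilities are outer probabilities where necessary.

A rate $r_T$ is *attainable* if, for some sequence of weights, $r_T\,\mathrm{err}_T(\theta_T)=O_p(1)$ under $P_{\theta_T}$ for every sequence $\theta_T=\theta_0+O(T^{-1/2})$.

## 3 Lower Bounds

Let $\rho=\ell/(4\bar\ell)$. For $\delta>0$ write $\theta_\delta=\theta_0+\delta v$ and
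$$\mathcal R_T(W,\delta)=P_{\theta_0}\big(\mathrm{err}_T(\theta_0)>\rho\delta\big)+P_{\theta_\delta}\big(\mathrm{err}_T(\theta_\delta)>\rho\delta\big).$$

**Definition 3.1.** *A sequence $r_T\ge\sqrt T$ is a barrier for a class of weights if $\liminf_T\inf_W\mathcal R_T(W,\delta_T)\ge1$ for every positive sequence $\delta_T=o(1/r_T)$.*

If $r_T$ is a barrier, then every rate attainable within the class is $O(r_T)$.

**Theorem 3.1 (Rate barriers).** *Suppose Assumptions 2.1 and 2.2 hold, and write $g=g(\cdot,\theta_0)$. The following hold for the exact form and for the simulated form with any $K=K_T$.*

*(i) If the model is two-sided, then $\sqrt T$ is a barrier for MSWD and for MSCD over all weights.*

*(ii) If the model is one-sided and $-\bar\kappa\le\partial^2g/\partial x_1^2\le-\kappa<0$ on $\mathcal X$, then $\sqrt{T\log T}$ is a barrier for MSWD over all weights.*

*(iii) Suppose the model is one-sided, $g$ is continuous, and $g(x)-\frac\kappa2\|\Pi x\|^2$ is convex, where $\kappa>0$ and $\Pi$ is an orthogonal projection of rank $r\in\{0,\dots,k\}$. Then $T^{(r+4)/(2r+4)}$ is a barrier for MSWD over all weights. For $r=k$ this is $T^{(d+3)/(2d+2)}$.*

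*(iv) If the model is one-sided and $g$ is continuous and convex, then $\sqrt T$ is a barrier for MSWD over symmetric weights.*

The idea behind (ii)–(iv) is to raise every observation by $a$, except those within a height $h(x)$ of the frontier. The support does not move at the frontier, so the change cannot be detected when $Ta^2E[1/h(X)]$ is small. Each projected quantile, however, follows a single observation. If that observation usually lies above the layer, the estimator reacts as if the parameter had changed.

The admissible height is of order $T^{-2/(r+2)}$ in (iii). In (ii) it is proportional to the distance of $x_1$ from the ends of its range, which produces the logarithm.

**Remark 3.1.** Suppose $v$ is the direction of an unrestricted intercept. By equivariance, the two probabilities in $\mathcal R_T$ are then equal for MSWD. The bounds therefore hold at $\theta_0$ alone, and they also cover weights computed from an independent pilot sample.

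In Example 2.2 the method gives the exact constant. The proof uses a concave majorant, as does the efficiency theory of Feng et al. [2024] for convex M-estimators.

**Proposition 3.1.** *In Example 2.2, let $\Theta\subset(0,1)$ be a compact interval with $\theta_0$ in its interior. Let $\hat\theta_T$ be the largest minimizer of an exact MSWD or MSCD criterion with any weights $W_T$. If $\sqrt T(\hat\theta_T-\theta_T)\xrightarrow{d}N(0,V)$ under both $\theta_T=\theta_0$ and $\theta_T=\theta_0+T^{-1/2}$, then*
$$V\ge\min\{3\theta_0^2,\ (1-\theta_0)^2/3\}.$$
*An MSWD estimator achieves equality.*

## 4 Attaining the Bounds

### 4.1 Strongly Convex Frontiers

Let $\pi$ be the uniform distribution on a nondegenerate closed cube $\mathcal B\subset\mathbb R^k$ of slopes. Define
$$m(b,\theta)=\min_{x\in\mathcal X}\{g(x,\theta)-b^\top x\},$$
and let $x_b(\theta)$ denote the minimizer.

**Assumption 4.1.** *The model is one-sided, $g(x,\theta)=L(x,0,\theta)$, and $\Theta$ is compact. The functions $L$ and $\nabla_\theta L$ are continuous on $\mathcal X\times[0,1)\times\Theta$. In addition:*

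*(a) For $\theta$ near $\theta_0$, with constants not depending on $\theta$, Assumption 2.2 holds, $E_\theta\epsilon_t\le C$, $\kappa I\preceq\nabla_x^2g\preceq\bar\kappa I$ with $\kappa>0$, and $\mathcal B\subset\nabla_xg(\mathcal X,\theta)$.*

*(b) $m(\cdot,\theta)=m(\cdot,\theta_0)$ on $\mathcal B$ only if $\theta=\theta_0$.*

*(c) $B_0=\int DD^\top d\pi$ is positive definite, where $D(b)=\nabla_\theta g(x_b(\theta_0),\theta_0)$.*

Let $u(b)=(1,-b^\top)^\top/\sqrt{1+\|b\|^2}$. Let $W_T$ be the product of the uniform law on $(0,1/T]$ and the image of $(1+\|b\|^2)\pi(db)$ under $u(\cdot)$. With $K=T$ simulated samples, the MSWD criterion becomes
$$M_T(\theta)=\int\big(\Xi_T(b)-\widehat\Xi_T(b,\theta)\big)^2\pi(db),\tag{4.1}$$
where
$$\Xi_T(b)=\min_t\,(Y_t-b^\top X_t),\qquad \widehat\Xi_T(b,\theta)=\frac1T\sum_{i=1}^T\min_t\big(L(X_t,U_t^{(i)},\theta)-b^\top X_t\big).$$
The simulated minima have the same finite-sample bias as the observed one. No bandwidth or bias correction is needed.

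**Theorem 4.1 (Optimal rate and asymptotic normality).** *Suppose Assumptions 2.1 and 4.1 hold. Let $r_T=T^{(d+3)/(2d+2)}$ and $\theta_T\to\theta_0$. Under $P_{\theta_T}$, the criterion (4.1) satisfies $r_T\,\mathrm{err}_T(\theta_T)=O_p(1)$, and any measurable minimizer satisfies*
$$\Omega_T^{-1/2}B_0\,r_T(\hat\theta_T-\theta_T)\xrightarrow{d}N(0,I_p).$$
*Here $\Omega_T=r_T^2\,\mathrm{Var}\big(\int\Xi_TD\,d\pi\mid X_1,\dots,X_T\big)$, and both $\Omega_T$ and $\Omega_T^{-1}$ are $O_p(1)$. By Theorem 3.1 (iii), no weight gives MSWD a faster rate.*

The exponents for $1\le r<k$ in Theorem 3.1 (iii) cannot be improved either: apply Theorem 4.1 to a model that involves only the first $r$ covariates.

**Example 2.1 (Cont'd).** Suppose the true $\theta_2$ is nonzero, and take $\mathcal B$ in the interior of the range of $\partial_xg(\cdot,\theta_0)$. Then (a) holds. Since $\partial_bm=-x_b$, the function $m$ on $\mathcal B$ determines $g$ on an interval, which gives (b). Finally, $D(b)=g(x_b,\theta_0)(1,x_b)^\top$ gives (c).

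The best MSWD rate is thus $T^{5/6}$, while symmetric weights cannot improve on $\sqrt T$. If the outcome is recorded as $-1/Y$, the frontier is concave and no weight improves on $\sqrt{T\log T}$. Yet $\log Y$ follows a linear regression with one-sided errors, so rate $T$ is available from the same data (Smith [1994]).

### 4.2 Location Models

**Proposition 4.1.** *Let $Y=\theta+g_0(X)+\epsilon$ with $\Theta=\mathbb R$, where the law of $(X,\epsilon)$ does not depend on $\theta$ and satisfies Assumption 2.2. The simulated MSWD estimator with $K=1$ attains:*

*(a) $\sqrt T$, with a symmetric weight, if $E\epsilon^2<\infty$;*

*(b) $T$, if the model is one-sided and $g_0$ is affine;*

*(c) $\sqrt{T\log T}$, if the model is one-sided, $k=1$, and $g_0$ is Lipschitz.*

## 5 Concluding Remarks

Under our assumptions, reweighting gives MSWD a polynomial gain when the frontier is strongly convex, and the normal limit survives at the best rate. The gain is at most logarithmic for a smooth strongly concave frontier. There is no gain in rate for a two-sided jump.

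We do not bound MSCD in one-sided models or treat weights chosen from the estimation sample. Assumption 2.1 excludes the exponential-cost auction of Fan and Park when bids are measured in levels. Theorem 4.1 is proved for the simulated form, and we do not study estimation of $\Omega_T$.

## A Proofs in Section 3

Positive constants $c,C$ depend only on the model and may change between occurrences. We write $|S|$ for Lebesgue measure. We suppress $x$ in $f$ and in its distribution function $F$.

### A.1 Preliminary Lemmas

Both $Q_T$ and $\widehat Q_T$ have the following *order property*. Suppose every outcome changes by an amount in $[\alpha,\beta]$, with the covariates fixed. Then:

- each projected quantile divided by $u_1\neq0$ changes by an amount in $[\alpha,\beta]$;
- if $\alpha\ge0$, each projected distribution function multiplied by $u_1$ weakly decreases;
- slices with $u_1=0$ do not change.

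Take $\delta$ small. Let $\Theta_0$ and $\Theta_1$ be the closed balls of radius $\rho\delta$ around $\theta_0$ and $\theta_\delta$. They are disjoint, and Assumption 2.1 gives
$$\ell\delta/2\le L(x,s,\theta)-L(x,s,\theta')\le2\bar\ell\delta\qquad(\theta\in\Theta_1,\ \theta'\in\Theta_0).\tag{A.1}$$
Put $Y_t^0=L(X_t,U_t,\theta_0)=g(X_t)+\epsilon_t$ and $Y_t^1=L(X_t,U_t,\theta_\delta)$, so that $Y_t^1\le Y_t^0+\bar\ell\delta$. Write $Q_T[Y]$ for the empirical function computed from outcomes $Y$.

**Lemma A.1.** *Let $\tilde Y_t=g(X_t)+\tilde\epsilon_t$, where $\tilde\epsilon_t$ is a function of $(X_t,U_t)$ with conditional density $\tilde f$. Let $\mathcal E$ be an event on which*
$$\int\big(\widehat Q_T(\theta)-\widehat Q_T(\theta')\big)\big(Q_T[\tilde Y]-Q_T[Y^1]\big)\,dW\ge0\quad\text{for all }\theta\in\Theta_1,\ \theta'\in\Theta_0.\tag{A.2}$$
*Then $\mathcal R_T(W,\delta)\ge P(\mathcal E)-\big(T\,E\int(\sqrt{\tilde f}-\sqrt f)^2de\big)^{1/2}$.*

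*Proof.* By the order property, $M_T$ is finite everywhere or nowhere. In the latter case every $\theta$ is a minimizer and the errors exceed $\rho\delta$, so suppose it is finite.

Replacing $Y^1$ by $\tilde Y$ changes $M_T(\theta)-M_T(\theta')$ by $-2$ times the integral in (A.2). Suppose $\mathcal E$ holds, $\theta\in\Theta_1$ is a minimizer for $Y^1$, and $\theta'\in\Theta_0$ is a minimizer for $\tilde Y$. Then $M_T(\theta)\le M_T(\theta')$ for $\tilde Y$ as well, so $\tilde Y$ has a minimizer outside $\Theta_0$.

Thus, on $\mathcal E$, either $\mathrm{err}_T(\theta_\delta)>\rho\delta$ for $Y^1$ or $\mathrm{err}_T(\theta_0)>\rho\delta$ for $\tilde Y$. Replacing $\tilde Y$ by $Y^0$ in the second event costs at most the total variation distance between the two samples. This is at most their Hellinger distance, whose square is subadditive over observations. $\square$

For one-sided models, set $a=16\bar\ell^2\delta/\ell$ and choose a measurable $h:\mathcal X\to[a,e_0]$. Call observation $t$ *held* if $\epsilon_t\le h(X_t)$. For $b\in\mathbb R^k$ and $\tau\in[0,a]$, let $O_j(b,\tau)$ be the $j$th smallest of
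$$V_t(b,\tau)=Y_t^0-b^\top X_t+\tau\,1\{t\text{ is not held}\},\qquad t=1,\dots,T.$$
For fixed $(b,\tau)$ there are almost surely no ties. Let $p_j(b,\tau)$ be the probability that the observation of rank $j$ is held.

**Lemma A.2.** *If $p_j(b,\tau)\le\eta$ for all $j,b,\tau$, then for MSWD and every weight,*
$$\mathcal R_T(W,\delta)\ge1-2\eta-C\big(Ta^2E[1/h(X)]\big)^{1/2}.$$
*For symmetric weights the hypothesis is needed only for $j\ge T/2$.*

*Proof.* **Step 1: The perturbation.** Let $\lambda=F(h)/F(h+a)$. Set $\tilde\epsilon=\epsilon+a$ if $\epsilon>h$, and $\tilde\epsilon=F^{-1}(F(\epsilon)/\lambda)\ge\epsilon$ otherwise. Then $\tilde f=\lambda f$ on $(0,h+a]$ and $\tilde f=f(\cdot-a)$ above $h+a$. By the Cauchy–Schwarz inequality and Assumption 2.2,
$$\int(\sqrt{\tilde f}-\sqrt f)^2\le\big(\sqrt{F(h+a)}-\sqrt{F(h)}\big)^2+Ja^2\le\frac{\bar f^2a^2}{4\underline fh}+Ja^2\le\frac{Ca^2}h .$$

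**Step 2: Movement of the quantiles.** If $\int u_1^2dW=0$, then (A.2) always holds. Otherwise normalize $u_1^2W$ to a probability measure $\bar W$.

For $u_1\ne0$ we have $Q_T[Y^0](s;u)/u_1=O_j(b,0)$ with $b=-u_2/u_1$. The rank is $j=\lceil Ts\rceil$ if $u_1>0$ and $j=T+1-\lceil Ts\rceil$ if $u_1<0$. Hence, in both cases of the lemma, the set $\mathcal J$ of slices covered by the hypothesis has $\bar W(\mathcal J)\ge1/2$.

The map $\tau\mapsto O_j(b,\tau)$ is piecewise linear. Its slope is $0$ when the observation of rank $j$ is held and $1$ otherwise. So $I=O_j(b,a)-O_j(b,0)$ lies in $[0,a]$, and on $\mathcal J$,
$$E(a-I)=\int_0^ap_j(b,\tau)\,d\tau\le\eta a .$$
By Markov's inequality, with probability at least $1-2\eta$ we have $\int I\,d\bar W\ge a\bar W(\mathcal J)/2\ge a/4$.

**Step 3: Conclusion.** The order property gives $(Q_T[\tilde Y]-Q_T[Y^1])/u_1\ge I-\bar\ell\delta$. By (A.1), the integral in (A.2) divided by $\int u_1^2dW$ is at least
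$$\frac{\ell\delta}2\int I\,d\bar W-2\bar\ell^2\delta^2 .$$
This is nonnegative when $\int I\,d\bar W\ge a/4$. Now apply Lemma A.1. $\square$

**Lemma A.3.** *Fix $j,b,\tau$ and a measurable $\mathcal X'\subset\mathcal X$, and let $\psi(x)=O_j(b,\tau)+b^\top x-g(x)$. Given $\{V_t(b,\tau)\}_{t\le T}$, the probability that the observation of rank $j$ is held and has its covariate in $\mathcal X'$ is at most*
$$C\,\frac{|\{x\in\mathcal X':0<\psi\le h\}|}{|\{x\in\mathcal X:2h<\psi\le e_0\}|},\qquad 0/0:=0.\tag{A.3}$$

*Proof.* The observations are i.i.d. The probability is therefore the share of the density of $V_t(b,\tau)$, at the point $O_j(b,\tau)$, that comes from held observations with covariate in $\mathcal X'$. These contribute at most $C|\{x\in\mathcal X':0<\psi\le h\}|$.

Observations that are not held contribute $\int f(\psi-\tau|x)1\{\psi-\tau>h\}\,dP_X$. Since $\tau\le a\le h$, the integrand is at least $\underline f$ on $\{2h<\psi\le e_0\}$. $\square$

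### A.2 Proof of Theorem 3.1

**Part (i).** Let $a=\bar\ell\delta_T$, which is eventually below $e_0/2$. Let $\chi(e)=(f(e)-f(e-a))1\{0\le e\le a\}$. Let $\omega_-$ and $\omega_+$ be the uniform densities on $[-e_0/2,0]$ and $[e_0/2,e_0]$. Define
$$\tilde f=f(\cdot-a)-\bar fa\,\omega_-+\chi+\Big(\bar fa-\int\chi\Big)\omega_+ .$$
This integrates to one and equals $f$ on $(0,a)$. It is nonnegative for small $a$, because $f(\cdot-a)\ge\underline f$ on the supports of $\omega_\pm$.

For the same reason, outside $[0,a]$ we have $|\sqrt{\tilde f}-\sqrt{f(\cdot-a)}|\le Ca\,1_{[-e_0,e_0]}$. Also $\int_{e\notin[0,a]}(\sqrt{f(e-a)}-\sqrt{f(e)})^2de\le Ja^2$. Hence $\int(\sqrt{\tilde f}-\sqrt f)^2\le Ca^2=o(1/T)$.

Since $\int|\chi|\le\bar fa$, the distribution function satisfies $\tilde F\le F(\cdot-a)$. Taking $\tilde\epsilon_t=\tilde F^{-1}(U_t)$ gives $\tilde Y_t\ge Y_t^0+a\ge Y_t^1$. By the order property and (A.1), the two factors in (A.2) have the same weak sign on every slice, for MSWD and for MSCD. Lemma A.1 applies with $P(\mathcal E)=1$.

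In the remaining parts, $a=16\bar\ell^2\delta_T/\ell$ and $\gamma>0$ is a small constant. We apply Lemma A.2, let $T\to\infty$, and then let $\gamma\to0$.

**Part (ii).** Let $\Lambda(x)=\min(x_1,1-x_1)$, $h=\max(\gamma\Lambda,a)$, and $\mathcal X'=\{\gamma\Lambda\ge a\}$. Since $a=o((T\log T)^{-1/2})$,
$$Ta^2E[1/h(X)]\le C\gamma^{-1}Ta^2\log(1/a)\to0 .$$
The probability that some held observation has its covariate outside $\mathcal X'$ is at most $CTa^2/\gamma\to0$. It remains to bound (A.3) by $C\sqrt\gamma$.

By Fubini's theorem we may fix $x_2,\dots,x_k$ and work on $[0,1]$, where $\kappa\le\psi''\le\bar\kappa$. Let $G=\{2h<\psi\le e_0\}$ and
$$S=\{0<\psi\le\gamma\Lambda,\ \gamma\Lambda\ge a,\ \psi'\ge0\}.$$
We show that $|S|\le C\sqrt\gamma\,|G|$. The part with $\psi'\le0$ follows by reflection.

Suppose $S$ is nonempty. Put $x_*=\inf S$, $R=1-x_*$, and $\sigma=\psi'(x_*)\ge0$. Then $0\le\psi(x_*)\le\gamma$, $h\le\gamma/2$ on $[0,1]$, and $h\le\gamma R$ on $[x_*,1]$. For $0\le z\le R$,
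$$\sigma z+\kappa z^2/2\le\psi(x_*+z)\le\gamma+(\sigma+\bar\kappa)z .$$
The left inequality gives $|S|\le\min\{\gamma R/\sigma,\sqrt{2\gamma/\kappa}\}$.

*Case 1: $\sigma\ge\kappa/8$.* For $\gamma\le e_0/2$, the set $G$ contains $x_*+z$ whenever
$$2\gamma R/\sigma<z\le\min\{R,\ e_0/(2\sigma+2\bar\kappa)\}.$$
The upper limit is at least $cR/\sigma$. So $|G|\ge(c-2\gamma)R/\sigma$, and $|S|\le C\gamma|G|$ for small $\gamma$.

*Case 2: $\sigma<\kappa/8$.* One endpoint of $[0,1]$ is at a distance $z\ge1/2$ from $x_*$. There $\psi\ge-\sigma z+\kappa z^2/2\ge\kappa/16$. Since $|\psi'|\le2\bar\kappa$, we obtain
$$|G|\ge\frac{\min\{e_0,\kappa/16\}-\gamma}{2\bar\kappa}\ge c .$$
So $|S|\le C\sqrt\gamma\,|G|$.

**Part (iii).** Now $\psi$ is concave. We claim that, for constants $0<h\le z/4$,
$$\max_{\mathcal X}\psi\ge2z\quad\Longrightarrow\quad|\{0<\psi\le h\}|\le2^k\frac hz\,|\{2h<\psi\le z\}|.\tag{A.4}$$
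By the Brunn–Minkowski inequality, $\varphi(y)=|\{\psi>y\}|^{1/k}$ is concave and nonincreasing on $[0,2z)$. Therefore $\varphi(z)\ge\varphi(0)/2$ and
$$\varphi(0)-\varphi(h)\le\frac h{z-2h}\big(\varphi(2h)-\varphi(z)\big).$$
The claim follows from these two facts and the inequalities
$$\varphi(0)^k-\varphi(h)^k\le k\varphi(0)^{k-1}\big(\varphi(0)-\varphi(h)\big),$$
$$\varphi(2h)^k-\varphi(z)^k\ge k\varphi(z)^{k-1}\big(\varphi(2h)-\varphi(z)\big).$$

Take $z\le e_0$ and $h=\gamma z$, and write $m(b)=\min_x\{g(x)-b^\top x\}$. Since $\max\psi=O_j(b,\tau)-m(b)$ and $O_j(b,\tau)\ge O_j(b,0)$, Lemma A.3 and (A.4) give
$$p_j(b,\tau)\le C\gamma+P\big(O_j(b,0)<m(b)+2z\big).\tag{A.5}$$

Let $x,x'$ belong to $\{g-b^\top x<m(b)+2z\}$. Convexity at their midpoint gives $\kappa\|\Pi(x-x')\|^2/8\le2z$. This subset of the cube therefore has volume at most $Cz^{r/2}$. The event $V_t(b,0)<m(b)+2z$ also requires $\epsilon_t<2z$, so it has probability at most $Cz^{1+r/2}$.

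Choose $z=\gamma T^{-2/(r+2)}$. A union bound in (A.5) gives $p_j\le C\gamma$ for all $j$. Since $a=o(T^{-(r+4)/(2r+4)})$, we have $a\le h$ eventually and $Ta^2/h\to0$.

**Part (iv).** Use (A.5) with $z=\min\{e_0,1/(8\bar f)\}$. Then $P(V_t(b,0)<m(b)+2z)\le P(\epsilon_t<2z)\le1/4$. For $j\ge T/2$, Hoeffding's inequality gives $p_j\le C\gamma+e^{-T/8}$. Here $h$ is constant and $Ta^2\to0$, so the symmetric case of Lemma A.2 applies. $\square$

### A.3 Proof of Proposition 3.1

The distribution function $F_\theta$ is nonincreasing in $\theta$. The comparison in the proof of Lemma A.1 then shows that the largest minimizer is nondecreasing in every observation.

Let $\delta=T^{-1/2}$ and $\mu=\max\{1/(4\theta_0),\,3/(4(1-\theta_0))\}$. The function $F_{\theta_0}-F_{\theta_0+\delta}$ is piecewise linear and vanishes at $0$ and $1$. At its two kinks, $\theta_0$ and $\theta_0+\delta$, it is at most $\mu\delta$.

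Let $\Lambda$ be the tent function with $\Lambda(0)=\Lambda(1)=0$ and $\Lambda(\theta_0)=1$, and put $a=\mu\delta/\Lambda(\theta_0+\delta)$. For large $T$, $\tilde F=F_{\theta_0}-a\Lambda$ is a distribution function with $\tilde F\le F_{\theta_0+\delta}$.

Consider the test that rejects when $\hat\theta_T>\theta_0+\delta/2$. By monotonicity, it has at least as much power against $\tilde F$ as against $F_{\theta_0+\delta}$. As a test of $F_{\theta_0}$ against $\tilde F$, its error probabilities therefore sum to at most $2\Phi(-1/(2\sqrt V))+o(1)$.

For this testing problem the number of observations below $\theta_0$ is sufficient. It is binomial with success probability $1/4$ or $1/4-a$, and $\sqrt Ta\to\mu$. By the Neyman–Pearson lemma, the smallest error sum tends to $2\Phi(-\mu/(2\sqrt{3/16}))$. Hence $V\ge3/(16\mu^2)$, which is the stated bound.

For equality, put all weight on $u=1$ and one quantile level $s_T$, and let $j=\lceil Ts_T\rceil$. The following identities hold with probability tending to one.

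- If $\theta_0\le1/4$, take $s_T=1/4-T^{-1/4}$. Then $\hat\theta_T=\theta_TU_{(j)}/s_T$.
- Otherwise take $s_T=1/4+T^{-1/4}$. Then $1-\hat\theta_T=(1-\theta_T)(1-U_{(j)})/(1-s_T)$.

Since $\sqrt T(U_{(j)}-s_T)\xrightarrow{d}N(0,3/16)$, the limiting variances are $3\theta_0^2$ and $(1-\theta_0)^2/3$. $\square$

## B Proofs in Section 4

### B.1 Preliminary Lemmas

We work under $P_{\theta_T}$ with $T$ large. Let $h=T^{-2/(k+2)}$, so that $h^{1+k/2}=1/T$ and $r_T^{-2}=h^{2+k/2}=h/T$. Define
$$\beta_t=\nabla_xg(X_t,\theta_T),\qquad V_t(b)=Y_t-b^\top X_t-m(b,\theta_T).$$
By Assumption 4.1 (a), $\|b-\beta_t\|$ is comparable to $\|x_b(\theta_T)-X_t\|$. Thus, for $b\in\mathcal B$ and $0<z\le1$,
$$c\|b-\beta_t\|^2\le V_t(b)-\epsilon_t\le C\|b-\beta_t\|^2,\qquad cz^k\le P(\|b-\beta_t\|\le z)\le Cz^k.\tag{B.1}$$
It follows that $P(V_t(b)\le z)\ge c\min(z,1)^{1+k/2}$ and $P(V_t(b)>z)\le C/z$ for all $z>0$.

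Let $\xi(b)$ and $H(b)$ be the smallest and second smallest of the $V_t(b)$. Splitting the sample in two gives $P(H(b)>z)\le2P(V_t(b)>z)^{\lfloor T/2\rfloor}$. Hence, for every fixed $q>0$ and uniformly in $b$,
$$P(H(b)>z)\le2e^{-c(z/h)^{1+k/2}}\ \ (z\le1),\qquad EH(b)^q\le C_qh^q.\tag{B.2}$$

Let $\mathcal G$ be the $\sigma$-field generated by the covariates and the simulation draws. Put $\nu=\xi-E[\xi|\mathcal G]=\Xi_T-E[\Xi_T|\mathcal G]$ and $A_T=\int\nu D\,d\pi$.

**Lemma B.1.** *For each $q\ge2$ there is a $\mathcal G$-measurable $\Gamma_T=O_p(1/r_T)$ such that every bounded $\mathcal G$-measurable function $\phi$ on $\mathcal B$ satisfies*
$$E\Big[\Big|\int\nu\phi\,d\pi\Big|^q\,\Big|\,\mathcal G\Big]^{1/q}\le\Gamma_T\|\phi\|_\infty .$$

*Proof.* Let $\xi^{-t}$ be the minimum with observation $t$ deleted, and let $d_t=\int(\xi^{-t}-\xi)\,d\pi$. The integrand is at most $H(b)$, and it vanishes unless $t$ is the unique minimizer at $b$. If $t$ is the minimizer at both $b$ and $b'$, then (B.1) gives $\|b-b'\|^2\le C\max\{H(b),H(b')\}$. Splitting according to which of $H(b)$ and $H(b')$ is larger,
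$$\sum_td_t^2\le2\int H(b)^2\,\pi\{b':\|b-b'\|^2\le CH(b)\}\,\pi(db)\le C\int H^{2+k/2}d\pi .$$
By (B.2), $E(\sum_td_t^2)^{q/2}\le C_qr_T^{-q}$.

Let $\mathcal F_t=\sigma(\mathcal G,U_1,\dots,U_t)$. Since $\xi^{-t}$ does not involve $U_t$, the $t$th martingale difference $\mu_t$ of $\int\nu\phi\,d\pi$ satisfies
$$|\mu_t|\le\|\phi\|_\infty\big(E[d_t|\mathcal F_t]+E[d_t|\mathcal F_{t-1}]\big).$$
For $1<q<\infty$, the inequalities of Burkholder [1973] and Stein [1970, Chapter IV] state, respectively, that
$$\Big\|\sum\mu_t\Big\|_q\le C_q\Big\|\big(\sum\mu_t^2\big)^{1/2}\Big\|_q,\qquad\Big\|\big(\sum E[d_t|\mathcal F_t]^2\big)^{1/2}\Big\|_q\le C_q\Big\|\big(\sum d_t^2\big)^{1/2}\Big\|_q .$$
The second holds for arbitrary random variables and any filtration. Apply both conditionally on $\mathcal G$, and take $\Gamma_T=C_qE[(\sum d_t^2)^{q/2}|\mathcal G]^{1/q}$. $\square$

**Lemma B.2.** *$\Omega_T$ and $\Omega_T^{-1}$ are $O_p(1)$, and $\Omega_T^{-1/2}r_TA_T\xrightarrow{d}N(0,I_p)$.*

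*Proof.* Lemma B.1 bounds $\Omega_T$. Let $z_T=h\log T$ and $\bar\xi=\min(\xi,z_T)$. By (B.2), $\sup_bE(\xi(b)-\bar\xi(b))^2$ decays faster than any power of $T$. We may therefore replace $\xi$ by $\bar\xi$.

For a unit vector $\lambda$, put $\phi=\lambda^\top D$ and $S_\lambda=\int\phi\,\bar\xi\,d\pi$. By (B.1), observation $t$ affects $\bar\xi(b)$ only if $\|b-\beta_t\|\le C\sqrt{z_T}$.

**Step 1: A variance lower bound.** The function $D$ is continuous and $B_0$ is positive definite. After a change of sign if necessary, we therefore have $\phi\ge c$ on a ball in $\mathcal B$ with some center $b_\lambda$ and radius $2\varrho$, where $c$ and $\varrho$ do not depend on $\lambda$.

Use (B.1), Chernoff's bound, and a union bound over a grid, noting that $Th^{k/2}=1/h$ is a positive power of $T$. With probability tending to one, the covariates have the following two properties for every $b\in\mathcal B$:

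- at least $cT$ of the $\beta_t$ are within $\varrho$ of $b$;
- at most $C/h$ indices satisfy $V_t(b)-\epsilon_t\le3h$.

On this event, $P(\xi^{-t}(b)>3h\,|\,\mathcal G)\ge(1-3\bar fh)^{C/h}\ge c$.

Take $t$ with $\|\beta_t-b_\lambda\|\le\varrho$, and let $\bar\xi^{-t}=\min(\xi^{-t},z_T)$. Up to a $\mathcal G$-measurable term, $-E[S_\lambda|\mathcal G,U_t]$ equals
$$\zeta_t=\int\phi(b)\,E\big[(\bar\xi^{-t}(b)-V_t(b))_+\,\big|\,\mathcal G,U_t\big]\,\pi(db).$$
For large $T$, only slopes with $\phi\ge c$ contribute.

If $\epsilon_t\le h$, then $V_t\le2h$ on a ball of radius $c\sqrt h$ around $\beta_t$, so $\zeta_t\ge ch^{1+k/2}=c/T$. If $\epsilon_t>z_T$, then $\zeta_t=0$. These two events have conditional probabilities at least $\underline fh$ and $1/2$. Hence $\mathrm{Var}(\zeta_t|\mathcal G)\ge ch/T^2$.

The centered projections on the different $U_t$ are orthogonal. Summing over $t$,
$$\mathrm{Var}(S_\lambda|\mathcal G)\ge ch/T=cr_T^{-2}\quad\text{for all unit }\lambda .$$
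This bounds $\Omega_T^{-1}$.

**Step 2: Normal approximation.** Partition $\mathcal B$ into $N\le Cz_T^{-k/2}$ cubes with sides of order $\sqrt{z_T}$. Then $S_\lambda$ is a sum of $N$ terms, each bounded by $\bar B=Cz_T^{1+k/2}$. Given $\mathcal G$, these terms have a dependency graph of bounded degree.

For such a sum with variance $\sigma^2$, Theorem 2.7 of Chen and Shao [2004] bounds the Kolmogorov distance of the standardized sum from $N(0,1)$ by $CN(\bar B/\sigma)^3$. By Step 1 this is at most $Ch^{k/4}(\log T)^{3+k}\to0$.

The bound is uniform in $\lambda$, so it applies to $\mathcal G$-measurable $\lambda$. The Cramér–Wold device completes the proof. $\square$

### B.2 Proof of Theorem 4.1

**Step 1: Consistency.** Partition $[0,1]^{k+1}$ into cubes of volume of order $T^{-1/2}$. By a union bound, with probability tending to one, $\{(X_t,U_t)\}_t$ and each of the $T$ samples $\{(X_t,U_t^{(i)})\}_t$ meet every cube.

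On this event, continuity of $L$ implies that each simulated minimum converges to $m(b,\theta)$, uniformly in $i$, $b$ and $\theta\in\Theta$. Likewise $\Xi_T\to m(\cdot,\theta_0)$ uniformly. By compactness and Assumption 4.1 (b), there is $\tau_T\to0$, with $r_T\tau_T\to\infty$, such that $P(\mathrm{err}_T(\theta_T)\le\tau_T)\to1$.

**Step 2: Linearization.** Work on the $\mathcal G$-measurable event that all simulated samples meet every cube, and let $\|\theta-\theta_T\|\le\tau_T$. Consider an index $t$ that attains the $i$th simulated minimum at $(b,\theta)$. Its simulated error and $g(X_t,\theta)-b^\top X_t-m(b,\theta)$ are nonnegative, and their sum is $o(1)$ by Step 1.

Strong convexity, Assumption 2.1 and the bound $f\le\bar f$ then give $X_t=x_b(\theta_0)+o(1)$ and $U_t^{(i)}=o(1)$. Thus $\nabla_\theta L(X_t,U_t^{(i)},\theta)=D(b)+o(1)$, uniformly in $i,b,\theta$.

A directional derivative of a finite minimum is the directional derivative of one of the functions attaining it. Therefore
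$$R_\Delta(b)=\widehat\Xi_T(b,\theta_T+\Delta)-\widehat\Xi_T(b,\theta_T)-\Delta^\top D(b)$$
satisfies $\|R_\Delta-R_{\Delta'}\|_\infty\le\omega_T\|\Delta-\Delta'\|$ for $\|\Delta\|,\|\Delta'\|\le\tau_T$, with a deterministic $\omega_T\to0$.

**Step 3: Remainders.** We use the following case of Theorem 2.2.4 in van der Vaart and Wellner [1996]. Suppose a continuous process on a ball of radius $z$ in $\mathbb R^p$ vanishes at the center, and its increments have $L^q$ norm at most $\Gamma\|\Delta-\Delta'\|$ for some $q>p$. Then the expected supremum of its absolute value is at most $C\Gamma z$.

With Lemma B.1 and Step 2, this gives
$$E\Big[\sup_{\|\Delta\|\le\min(z,\tau_T)}\Big|\int\nu R_\Delta\,d\pi\Big|\,\Big|\,\mathcal G\Big]\le C\omega_T\Gamma_Tz .$$
Summing over the shells with outer radii $2^j/r_T$, $j\ge0$, yields
$$\sup_{\|\Delta\|\le\tau_T}\frac{|\int\nu R_\Delta\,d\pi|}{(\|\Delta\|+r_T^{-1})^2}=O_p(\omega_T\Gamma_Tr_T)=o_p(1).$$

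Next write $\Xi_T-\widehat\Xi_T(\cdot,\theta_T)=\nu-\nu'$. Given the covariates, $\nu'$ is the average of $T$ independent copies of $\nu$. By (B.2), $E\int\nu'^2d\pi\le Ch^2/T=o(r_T^{-2})$.

**Step 4: Conclusion.** By Steps 2 and 3, uniformly over $\|\Delta\|\le\tau_T$,
$$M_T(\theta_T+\Delta)-M_T(\theta_T)=\Delta^\top B_0\Delta-2\Delta^\top A_T+o_p(1)\,(\|\Delta\|+r_T^{-1})^2 .$$
The left side is nonpositive at a minimizer, and $A_T=O_p(1/r_T)$. Hence $\mathrm{err}_T(\theta_T)=O_p(1/r_T)$.

Comparing a minimizer with $\Delta=B_0^{-1}A_T$ gives $\hat\theta_T-\theta_T=B_0^{-1}A_T+o_p(1/r_T)$. Lemma B.2 completes the proof. $\square$

### B.3 Proof of Proposition 4.1

Put all weight on one direction $u(b)$, with mass $w_j$ on rank $j$ and $\sum_jw_j=1$. Then
$$\hat\theta_T-\theta=\sum_jw_j(O_j-O_j'),$$
where $O_j$ and $O_j'$ are the observed and simulated order statistics of $V=g_0(X)+\epsilon-b^\top X$. The two sequences have the same law, which does not depend on $\theta$.

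**(a)** For $w_j=1/T$, the estimation error is the difference between the observed and simulated means of $\epsilon$. This does not depend on $b$, so the symmetric weight $ds\,d\varsigma(u)$ gives the same estimator.

**(b)** Take $b=\nabla g_0$ and $w_1=1$. The estimation error is a difference of two minima of the $\epsilon$'s, each of which is $O_p(1/T)$.

**(c)** Take $b=-\mathrm{Lip}(g_0)-1$. Then $g_0(x)-bx$ has slopes in $[1,C]$. The density of $V$ at a small distance $z$ above its lower endpoint therefore lies between $cz$ and $Cz$. This is the case in which Woodroofe [1972] found the rate $\sqrt{T\log T}$ for maximum likelihood. We check that a nonnegative combination of order statistics achieves it.

For some $s_0>0$, the quantile function $Q$ of $V$ satisfies $Q(s')-Q(s)\le C(\sqrt{s'}-\sqrt s)$ for $s<s'\le s_0$. Let $N=\lfloor\log_2\sqrt T\rfloor$, and put mass $1/N$ on each of the ranks $2,4,\dots,2^N$.

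Represent $O_j$ as $Q(U_{(j)})$, with uniform order statistics $U_{(j)}$. Replacing $Q$ by $Q(\min(\cdot,s_0))$ leaves the statistic unchanged with probability tending to one. After this replacement,
$$E(O_{j+1}-O_j)^2\le C\,E\frac{(U_{(j+1)}-U_{(j)})^2}{U_{(j+1)}}=\frac{2C}{(j+2)(T+1)} .$$

Deleting the observation of rank $l$ changes $\sum_jw_jO_j$ by $N^{-1}\sum_{i\le N:\,2^i\ge l}(O_{2^i+1}-O_{2^i})$. This has $L^2$ norm at most $C/(N\sqrt{lT})$, and it vanishes for $l>2^N$.

The Efron–Stein inequality bounds the variance by the expected sum of the squared deletion effects. Thus
$$\mathrm{Var}\Big(\sum_jw_jO_j\Big)\le\frac C{N^2T}\sum_{l\le2^N}\frac1l\le\frac C{T\log T}.$$
The simulated statistic has the same mean and variance, so $\hat\theta_T-\theta=O_p((T\log T)^{-1/2})$. $\square$
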